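# Minimax Gradient Estimation for Conditional Distribution Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative models support inverse design by letting a loss be differentiated through a sampler. For Conditional Distribution Matching, Meidler, Tolkowsky and Zuk (2026) bound the error of this gradient by $O(\varepsilon_g+\varepsilon_s+n^{-1/2}+m^{-1/2})$. Here $\varepsilon_s$ and $\varepsilon_g$ are the sampler's output and Jacobian errors, $n$ counts sampler calls, and $m$ counts target samples. Standard training does not control $\varepsilon_g$. We show that this term can be removed when the true conditional varies smoothly with the design, and we find the optimal error. If the design has dimension $p$ and the kernel embedding of the conditional has a Lipschitz derivative, then for all $\varepsilon_s\le\varepsilon_g\le1$ the minimax error is, up to constant factors,
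$$\min\Big\{\varepsilon_g,\ \sqrt{\varepsilon_s}\,(p/\Lambda)^{1/4}\Big\}+n^{-1/2}+m^{-1/2},\qquad \Lambda=\min\{p,\log(e+n\varepsilon_s\sqrt p)\}.$$
The upper bound comes from a new estimator that also works when $n\ll p$. The lower bound holds for every adaptive method. We treat all orders of smoothness, and for designs drawn from the prior we bound the gradient error by a training loss.

## 1 Introduction

A conditional generative model assigns to each design $x$ a distribution of outcomes $\mathcal P(Y\mid X=x)$. *Conditional Distribution Matching* (CDM), introduced by Meidler, Tolkowsky and Zuk (2026), asks for a design whose outcome distribution is close to a target $\mathcal G$. Their method guides a diffusion over designs with the gradient of a matching loss $\mathcal L(x)$. It obtains that gradient by backpropagating through an approximate conditional sampler $f_\phi$.

Their main guarantee requires both the outputs and the Jacobians of $f_\phi$ to be close to those of an exact sampler. They identify the Jacobian condition as the weak point and leave its control by training quantities open. For a distilled Stable Diffusion model they measure a relative output error of $0.75$ and a relative Jacobian error of $25$, or $3.3$ without outliers.

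We ask how well $\nabla\mathcal L(x)$ can be estimated by any use of the same sampler. Under the assumptions of Meidler et al. alone, we show that their bound is optimal. As soon as the *true* conditional has smoothness $s>1$ in $x$, however, $\varepsilon_g$ can be replaced by
$$\big(\varepsilon_s\sqrt{p/\Lambda}\big)^{1-1/s},$$
where $\Lambda$ is logarithmic in the number of calls (Theorem 1). The sampling terms keep their order and remain free of the dimension. The sampler needs no extra smoothness, and it has to be accurate only in distribution.

We prove a matching lower bound, including the logarithm, for $s\le2$ and, outside one specified range of parameters, for $s>2$. For every $s>1$ this yields a sharp threshold: the gradient can be recovered without Jacobian accuracy exactly when $\varepsilon_s^2\max\{1,p/\log n\}\to0$ (Corollary 1).

### 1.1 Related work

**Differentiating through samplers.** The closest result is Proposition 2 of Meidler et al. (2026), restated in Section 2.2. Zick and Mendels (2026) also backpropagate a distributional loss through a frozen diffusion model. Sobolev training (Czarnecki et al., 2017) controls derivatives by changing the training objective. We keep the sampler frozen.

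**Gradients from inexact values.** The exponent $1-1/s$ is the classical one for numerical differentiation. Random perturbations and higher-order weights are standard (Polyak and Tsybakov, 1990; Nesterov and Spokoiny, 2017), as is averaging stochastic gradients at perturbed points (Duchi et al., 2012). With value error $\varepsilon$ and $s=2$, coordinate differences give error $O(\sqrt{p\varepsilon})$ (Berahas et al., 2022). Jin et al. (2018) apply Gaussian smoothing to a uniformly accurate surrogate.

The best bound we know is $O((\varepsilon\sqrt p)^{1-1/s})$; see Proposition 1 of Loginov et al. (2026), whose estimator uses at least $2p$ value queries. For strongly convex optimization they determine the tolerable value error up to a factor $\min\{\sqrt p,\sqrt{\log 4n}\}$. In our problem, which has sampled Jacobians and a single gradient as its goal, we show how much of the corresponding factor an estimator can gain.

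**Techniques.** Perturbing along a subspace spanned by earlier gradients is an idea from active subspaces and guided evolutionary search (Constantine et al., 2014; Maheswaranathan et al., 2019). Fitting a vector to robust estimates of its projections comes from heavy-tailed mean estimation (Lugosi and Mendelson, 2019). Our lower bound combines a hidden direction (Singer and Vondrák, 2015; Risteski and Li, 2016) with a rarely informative gradient (Arjevani et al., 2023). Klyne and Shah (2023) smooth a fitted regression to estimate its derivatives, and Diakonikolas et al. (2023) obtain gradients by Ornstein–Uhlenbeck smoothing. Proposition 3 adapts these last two ideas.

## 2 Gradient Estimation without Jacobian Accuracy

### 2.1 Problem formulation

Designs lie in $\mathbb R^p$ and outcomes in $\mathbb R^q$. The sampler $f_\phi(z,\eta)$ is measurable, and its noise $\eta$ has a known atomless law $\pi$, such as a Gaussian. Fix a kernel $k$ with feature map $\varphi$. Let $\mu(z)$, $\mu_\phi(z)$ and $\mu_{\mathcal G}$ be the means of $\varphi$ under $\mathcal P(Y\mid X=z)$, under the law of $f_\phi(z,\eta)$, and under $\mathcal G$. The loss is the squared maximum mean discrepancy (MMD):
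$$\mathcal L(x)=\|w\|^2,\qquad \nabla\mathcal L(x)=2D\mu(x)^*w,\qquad w=\mu(x)-\mu_{\mathcal G}.$$

**Problem 1 (Gradient estimation).** Given $x$, estimate $\nabla\mathcal L(x)$ from $m$ independent draws of $\mathcal G$ and at most $n$ calls to the sampler. A call chooses any pair $(z,\eta)$, adaptively and possibly at random. It returns $f_\phi(z,\eta)$ and its derivatives in $z$.

We measure error by $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. Norms of operators are operator norms unless marked otherwise.

### 2.2 Preliminaries: assumptions and the backpropagation bound

Fix $s\ge1$ and $C_f,H>0$. Put $\gamma=1-1/s$ and $\ell=\max\{1,\lceil s-1\rceil\}$, and write $\Delta_hA(z)=A(z+h)-A(z)$.

**Assumption 1 (Kernel).** The kernel is characteristic and $0\le k\le K$. Its feature map is differentiable, $\|d\varphi\|\le L_k$, and $d\varphi$ is Lipschitz.

**Assumption 2 (Differentiable sampler).** At every $z$, the map $f_\phi(\cdot,\eta)$ is almost surely differentiable, $\mathbb E\|\partial_zf_\phi\|_F^2\le C_f^2$, and $D\mu_\phi(z)=\mathbb E[d\varphi(f_\phi)\,\partial_zf_\phi]$.

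**Assumption 3 (Smooth truth).** For all $z$ and $h$, $\|D\mu(z)\|\le H$ and $\|\Delta_h^\ell D\mu(z)\|\le H\|h\|^{s-1}$.

**Assumption 4 (Error in distribution).** For all $z$, $\|\mu_\phi(z)-\mu(z)\|\le L_k\varepsilon_s$.

**Assumption 5 (Errors under shared noise).** Some exact sampler $f_{\rm true}$ satisfies Assumption 2 and, for all $z$,
$$\mathbb E\|f_\phi-f_{\rm true}\|^2\le\varepsilon_s^2,\qquad \mathbb E\|\partial_zf_\phi-\partial_zf_{\rm true}\|_F^2\le\varepsilon_g^2.$$

Constants $c,C$, and those implied by $\asymp$, depend only on $k,s,C_f,H$ unless stated otherwise.

Assumptions 1, 2 and 5 are those of Meidler et al. Under them, their Proposition 2 shows for $n,m\ge2$ that the backpropagated gradient of the unbiased MMD statistic has
$$\text{bias}\le C(\varepsilon_g+\varepsilon_s),\qquad \text{variance}\le C(1/n+1/m).\tag{1}$$

Assumption 5 implies Assumption 4 by Jensen's inequality. It also implies Assumption 3 with $s=1$ and $H=2L_kC_f$, so the case $s=1$ is exactly their setting.

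For $s=2$, Assumption 3 says that $D\mu$ is bounded and Lipschitz. It restricts only the true laws. For example, a finite mixture of fixed components, whose weights have bounded derivatives of every order, satisfies it for all $s$ however far apart the components are.

### 2.3 Inner estimator

Set
$$g_0=(\varepsilon_s\sqrt p)^\gamma,\qquad \Lambda=\min\{p,\log(e+ng_0^2)\},\qquad N=\lfloor n/(3\ell+1)\rfloor.$$
If $N=0$ the estimator returns zero. Otherwise it first spends $N$ calls at $x$, together with the target draws $\tilde y_j$, to form
$$\hat w=\frac1N\sum_{i=1}^N\varphi(f_\phi(x,\eta_i))-\frac1m\sum_{j=1}^m\varphi(\tilde y_j).$$
The function $y\mapsto\langle\hat w,\varphi(y)\rangle$ is a finite kernel sum. With $\hat w$ held fixed, one backward pass therefore gives $\Gamma(z,\eta)=2\nabla_z\langle\hat w,\varphi(f_\phi(z,\eta))\rangle$. We combine $\ell$ such passes into
$$J(h,\eta)=\frac1B\sum_{j=1}^\ell\alpha_j\,\Gamma(x+jh,\eta),\qquad \alpha_j=(-1)^{j-1}\binom\ell j,$$
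where $B=2^{\ell+2}\sqrt K\max\{L_kC_f,L_k,H\}$. For $s\le2$ the sum has one term.

The remaining parameters are
$$r=\big(\varepsilon_s\sqrt{p/\Lambda}\big)^{1/s},\quad \sigma=\frac r{\sqrt p},\quad d=\Big\lfloor\frac p\Lambda\Big\rfloor,\quad \lambda=\sqrt{\Lambda/2},\quad \tau=\frac{\sqrt N}p.$$
Let $\operatorname{clip}$ denote projection onto $[-\tau,\tau]$. Let
$$\psi(t)=\frac{\sqrt{2\pi}}{2\lambda}\,e^{t^2/2}\,\mathbf 1\{|t|\le\lambda\}$$
be the density of the uniform law on $[-\lambda,\lambda]$ with respect to $\mathcal N(0,1)$.

**Algorithm 1 (Three-round gradient estimator).** Each round draws $N$ fresh independent pairs $(\xi_i,\eta_i)\sim\mathcal N(0,I_p)\otimes\pi$.

1. *Find the noisy directions.* Compute $Z_i=J(\sigma\xi_i,\eta_i)$ and $\bar Z_i=Z_i\mathbf 1\{\|Z_i\|\le\sqrt N\}$. Let $V$ be the span of $d$ leading eigenvectors of $\hat\Sigma=N^{-1}\sum_i\bar Z_i\bar Z_i^\top$, and let $\Pi$ be the orthogonal projection onto $V$.

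2. *Perturb inside $V$.* Compute $\hat G_1=N^{-1}\sum_i\Pi J(r\Pi\xi_i/\sqrt d,\ \eta_i)$.

3. *Reweight outside $V$.* Take a $\frac12$-net $\mathcal U$ of the unit sphere of $V^\perp$ with at most $5^p$ points. For each $v\in\mathcal U$ compute
$$\hat T(v)=\frac1N\sum_i\psi(\langle v,\xi_i\rangle)\,\operatorname{clip}\langle v,J(\sigma\xi_i,\eta_i)\rangle.$$
Let $\hat G_2\in V^\perp$ minimize $\max_{v\in\mathcal U}|\hat T(v)-\langle\hat G_2,v\rangle|$, with $\hat G_2=0$ if $V^\perp=\{0\}$.

Return $B(\hat G_1+\hat G_2)$.

All choices are made by fixed measurable rules. The total number of calls is $(3\ell+1)N\le n$.

An isotropic perturbation of length $r$ moves each direction by only $r/\sqrt p$, and the sampler's error is divided by this small step. Round 2 lengthens the step by a factor $\sqrt\Lambda$ by using fewer directions. Round 3 obtains the same gain in every remaining direction from a single batch, since $\psi$ turns an average of derivatives into a long central difference. Round 1 makes those directions quiet enough for all of them to be estimated at once.

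When $p\ge n$, Round 3 can be omitted (Remark 1). The estimator is then one principal component analysis followed by one average.

### 2.4 Theoretical analysis

Let $\mathcal R$ be the infimum, over all estimators for Problem 1, of the worst-case $L^2$ error over all instances that satisfy Assumptions 1–5. Estimators may know the parameters in these assumptions.

**Theorem 1 (Minimax rate).** *Let $s\ge1$, $0<\varepsilon_s\le\varepsilon_g\le1$ and $p,n,m\ge1$. Define*
$$\mathcal E(t)=\min\Big\{\varepsilon_g,\ \big(\varepsilon_s\sqrt{p/t}\big)^\gamma\Big\}+n^{-1/2}+m^{-1/2},\qquad \Lambda'=\min\{p,\log(e+ng_0^2+n\varepsilon_s)\}.$$
*Then*
$$c\,\mathcal E(\Lambda')\le\mathcal R\le C\,\mathcal E(\Lambda).$$
*Moreover, $\mathcal R\asymp\mathcal E(\Lambda)$ in each of the following cases:*

- *(a) $s\le2$;*
- *(b) $p\ge1/\varepsilon_s$;*
- *(c) $ng_0^2\ge n^\delta$ for a fixed $\delta>0$, on which the constants may then depend.*

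At $s=1$ the theorem shows that (1) is optimal, so some further hypothesis is necessary to remove $\varepsilon_g$. At $s=2$ it gives the rate in the abstract. The gain requires a new estimator, because backpropagation at $x$ has worst-case error of order $\varepsilon_g$ for every $s$ (Remark 2).

**Corollary 1 (Threshold for recovery).** *Fix $s>1$ and $\varepsilon_g=1$, and let $n,m\to\infty$ while $p$ and $\varepsilon_s$ vary. Then $\mathcal R\to0$ if and only if $\varepsilon_s^2\max\{1,p/\log n\}\to0$.*

Appendix A contains the proofs. The bound for Algorithm 1 (Proposition 1) does not use Assumption 5, while the lower bound (Proposition 2) holds even with it. For a design drawn from the prior, Proposition 3 also replaces the uniform error of Assumption 4 by an average error, which a training loss controls.

## 3 Conclusion

For a smooth conditional, an inaccurate sampler Jacobian need not prevent accurate gradient estimation. We gave an estimator whose error depends on the sampler's accuracy only through its output law, and a lower bound that matches the better of this estimator and backpropagation.

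**Limitations and future work.** For $s>2$, outside cases (b) and (c), our two bounds can differ by a factor $O((\log 2n)^{\gamma/2})$. When $n>p$, Round 3 takes time exponential in $p$; the efficient variant in Remark 1 loses at most a factor $\Lambda^{\gamma/2}$. The tuning uses $s$ and $\varepsilon_s$, and the sampler is queried away from $x$. Like (1), our results concern the inner estimator with a fixed kernel and do not describe the full guided trajectory. We have not run experiments.

## A Analysis of the Estimator

### A.1 Standard inequalities

We use two published bounds.

**Symmetrization and contraction.** Let $Z_i$ be i.i.d. vectors with $\mathbb E\|Z_i\|^2\le1$, let $\zeta_i$ be independent uniform signs, and let $\rho$ be $L$-Lipschitz with $\rho(0)=0$. Lemma 2.3.1 of van der Vaart and Wellner (1996) and Theorem 4.12 of Ledoux and Talagrand (1991), each applied with the convex function $t^2$, give
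$$\Big\|\sup_{\|v\|\le1}\Big|\frac1N\sum_i\rho(\langle v,Z_i\rangle)-\mathbb E\rho(\langle v,Z_1\rangle)\Big|\Big\|_{L^2}\le4L\Big\|\frac1N\sum_i\zeta_iZ_i\Big\|_{L^2}\le\frac{4L}{\sqrt N}.\tag{2}$$

**Bernstein's inequality.** Take $N$ i.i.d. real variables bounded in absolute value by $M$, with second moment at most $Q$. With probability at least $1-2e^{-t}$, their average is within $\sqrt{2Qt/N}+2Mt/N$ of its mean.

### A.2 Error of the gradient estimator

**Proposition 1 (Upper bound).** *Under Assumptions 1–4 with $0<\varepsilon_s\le1$, the $L^2$ error of Algorithm 1 is at most*
$$C\Big[\big(\varepsilon_s\sqrt{p/\Lambda}\big)^\gamma+n^{-1/2}+m^{-1/2}\Big].$$

*Proof.* If $N=0$ then $n\le3\ell$, and the claim follows from $\|\nabla\mathcal L\|\le4H\sqrt K$. Assume $N\ge1$, and note that $1\le\Lambda\le p$.

Step 1 reduces the problem to a scalar function. Steps 2–5 analyze the three rounds, and Step 6 combines them.

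**Step 1: Reduction.** Put $G=(2/B)D\mu(x)^*\hat w$. We have $\|\hat w\|\le2\sqrt K$ and
$$\|\hat w-w\|_{L^2}\le L_k\varepsilon_s+\sqrt{K/N}+\sqrt{K/m}.$$
Since $\|D\mu(x)\|\le H$, it follows that
$$\|BG-\nabla\mathcal L(x)\|_{L^2}\le C(\varepsilon_s+N^{-1/2}+m^{-1/2}).\tag{3}$$

Condition on $\hat w$ until Step 6. Define
$$F(h)=\frac2B\sum_{j=1}^\ell\frac{\alpha_j}j\langle\hat w,\mu(x+jh)\rangle,$$
and define $F_\phi$ in the same way from $\mu_\phi$. Both functions are differentiable and Lipschitz. By the binomial formula, $\nabla F(h)-G=\pm(2/B)(\Delta_h^\ell D\mu(x))^*\hat w$. Assumptions 2–4, the bound $\sum_j|\alpha_j|\le2^\ell$ and the choice of $B$ now give, for every $h$,
$$\begin{gathered}\mathbb EJ(h,\eta)=\nabla F_\phi(h),\qquad \mathbb E\|J(h,\eta)\|^2\le1,\\ |F_\phi(h)-F(h)|\le\varepsilon_s,\qquad \|\nabla F(h)-G\|\le\|h\|^{s-1}.\end{gathered}\tag{4}$$

Write $g_*=(\varepsilon_s\sqrt{p/\Lambda})^\gamma$. The radius $r$ was chosen so that
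$$r^{s-1}=\varepsilon_s\sqrt{p/\Lambda}\,/\,r=g_*.$$

**Step 2: Directions outside $V$ are quiet.** Let $\rho(t)=\min\{t^2/\tau,|t|\}$, which is $2$-Lipschitz. Let $Z=J(\sigma\xi,\eta)$ be a fresh draw and put
$$\kappa=\sup_{v\in V^\perp,\ \|v\|\le1}\mathbb E_Z\,\rho(\langle v,Z\rangle).$$
This is a function of Round 1. We claim that
$$\|\kappa\|_{L^2}\le11\Lambda/\sqrt N.\tag{5}$$

Replacing $Z$ by its truncation $\bar Z$ changes each expectation by at most $\mathbb E[\|Z\|\mathbf 1\{\|Z\|>\sqrt N\}]\le N^{-1/2}$. By (2), replacing the expectation by the average over $\bar Z_1,\dots,\bar Z_N$ then costs at most $8N^{-1/2}$ in $L^2$, uniformly over the unit ball.

For $v\in V^\perp$ with $\|v\|\le1$, that average satisfies
$$\frac1N\sum_i\rho(\langle v,\bar Z_i\rangle)\le\frac{v^\top\hat\Sigma v}\tau\le\frac{\operatorname{tr}\hat\Sigma}{(d+1)\tau}\le\frac{\Lambda\operatorname{tr}\hat\Sigma}{\sqrt N}.$$
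Finally, $\mathbb E(\operatorname{tr}\hat\Sigma)^2\le1+\mathbb E\|\bar Z\|^4/N\le2$. The three contributions sum to at most $(9+\sqrt2\Lambda)/\sqrt N$, which proves (5).

**Step 3: The component in $V$.** Condition on Round 1 and put $\sigma'=r/\sqrt d$. By (4), $\hat G_1$ has mean $\Pi\,\mathbb E\nabla F_\phi(\sigma'\Pi\xi)$ and variance at most $1/N$.

For a unit vector $v\in V$, Gaussian integration by parts gives
$$\big|\mathbb E\langle v,\nabla(F_\phi-F)(\sigma'\Pi\xi)\rangle\big|=\frac{\big|\mathbb E[(F_\phi-F)(\sigma'\Pi\xi)\,\langle v,\xi\rangle]\big|}{\sigma'}\le\frac{\varepsilon_s\sqrt d}r\le g_*.$$
Also $\|\mathbb E\nabla F(\sigma'\Pi\xi)-G\|\le\mathbb E\|\sigma'\Pi\xi\|^{s-1}\le Cr^{s-1}$. Hence
$$\|\hat G_1-\Pi G\|_{L^2}\le Cg_*+N^{-1/2}.\tag{6}$$

**Step 4: Reweighting gives a central difference.** For a unit vector $v$, let
$$T(v)=\mathbb E\big[\psi(\langle v,\xi\rangle)\,\langle v,J(\sigma\xi,\eta)\rangle\big].$$
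Write $\xi_\perp=\xi-\langle v,\xi\rangle v$, which is independent of $\langle v,\xi\rangle$. By the definition of $\psi$,
$$\begin{aligned}T(v)&=\mathbb E\,\frac1{2\lambda}\int_{-\lambda}^{\lambda}\langle v,\nabla F_\phi(\sigma\xi_\perp+\sigma tv)\rangle\,dt\\&=\mathbb E\,\frac{F_\phi(\sigma\xi_\perp+\sigma\lambda v)-F_\phi(\sigma\xi_\perp-\sigma\lambda v)}{2\sigma\lambda}.\end{aligned}$$
The second line shows that replacing $F_\phi$ by $F$ changes the value by at most $\varepsilon_s/(\sigma\lambda)=\sqrt2g_*$. After that replacement, the first line differs from $\langle v,G\rangle$ by at most $\mathbb E(\sigma\|\xi\|+\sigma\lambda)^{s-1}$. This is at most $Cr^{s-1}$, because $\lambda\le\sqrt p$. Therefore
$$|T(v)-\langle v,G\rangle|\le Cg_*\qquad\text{for every unit vector }v.\tag{7}$$

**Step 5: The component in $V^\perp$.** Assume $V^\perp\ne\{0\}$, since otherwise there is nothing to estimate. Put $W=\sup\psi\le2e^{\Lambda/4}$. Checking the cases $|t|\le\tau$ and $|t|>\tau$ gives
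$$|t-\operatorname{clip}t|\le\rho(t),\qquad(\operatorname{clip}t)^2\le\tau\rho(t).$$

Condition on Round 1 and fix $v\in\mathcal U$. The first inequality gives $|\mathbb E\hat T(v)-T(v)|\le W\kappa$. The summands of $\hat T(v)$ are bounded by $W\tau$, and by the second inequality their second moment is at most $W^2\tau\kappa$.

Apply Bernstein's inequality at level $t'=t+p\log5$ and take a union bound over $\mathcal U$. The choice of $\tau$ gives $\tau t'/N\le(t+2)/\sqrt N$. Thus, with probability at least $1-2e^{-t}$,
$$\max_{v\in\mathcal U}|\hat T(v)-T(v)|\le W\Big(\kappa+\sqrt{\frac{2\kappa\tau t'}N}+\frac{2\tau t'}N\Big)\le W\Big(2\kappa+\frac{3(t+2)}{\sqrt N}\Big).$$
Integrating this tail bound and then using (5), the left side has $L^2$ norm at most $CW\Lambda/\sqrt N$.

The vector $(I-\Pi)G$ is a candidate in the minimization that defines $\hat G_2$. Since $\mathcal U$ is a $\frac12$-net,
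$$\|\hat G_2-(I-\Pi)G\|\le2\max_{v\in\mathcal U}|\langle\hat G_2-G,v\rangle|\le4\max_{v\in\mathcal U}|\hat T(v)-\langle G,v\rangle|.$$
Together with (7), this yields
$$\|\hat G_2-(I-\Pi)G\|_{L^2}\le C\big(g_*+\Lambda e^{\Lambda/4}N^{-1/2}\big).\tag{8}$$

**Step 6: Combining the bounds.** We have $N\ge cn$ and $\varepsilon_s\le\varepsilon_s^\gamma\le g_*$. So (3), (6) and (8) bound the error by
$$C\big(g_*+\Lambda e^{\Lambda/4}n^{-1/2}+m^{-1/2}\big).\tag{9}$$
The definition of $\Lambda$ gives $e^{\Lambda/2}\le\sqrt e+\sqrt n\,g_0$, and $g_0=\Lambda^{\gamma/2}g_*$. Hence
$$\Lambda e^{\Lambda/4}n^{-1/2}\le\Lambda e^{-\Lambda/4}\big(\sqrt{e/n}+\Lambda^{\gamma/2}g_*\big)\le C(n^{-1/2}+g_*).\qquad\blacksquare$$

**Remark 1 (Efficient versions).** Suppose $p\ge n$, so that $\tau\le N^{-1/2}$. Since $|t|\le\rho(t)+\tau$, every unit vector $v\in V^\perp$ has $|T(v)|\le W(\kappa+N^{-1/2})$. By (5) and (7), the bound (8) then holds with $\hat G_2=0$. Round 3 is therefore unnecessary.

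For any $n$ and $p$, the derivation of (9) allows any value of $\Lambda$ in $[1,p]$. Taking $\Lambda=1$ leaves only Round 2, with $V=\mathbb R^p$. This is Gaussian smoothing of the backpropagated gradient, and its error is at most $C(g_0+n^{-1/2}+m^{-1/2})$.

### A.3 Lower bound for adaptive estimators

**Proposition 2 (Lower bound).** *For $0<\varepsilon_s\le\varepsilon_g\le1$, we have $\mathcal R\ge c\,\mathcal E(\Lambda')$.*

*Proof.* Translate so that $x=0$. Step 1 builds a family of instances. Steps 2 and 3 prove the first term of the bound, and Step 4 proves the two sampling terms.

**Step 1: Instances with an affine embedding.** Since $\pi$ is atomless, some measurable function $(a,b)$ of $\eta$ is uniform on $[-1,2]\times[0,1)$. Fix a smooth nondecreasing function $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

For $|t|\le1$, the law of $S(a+t)e_1\in\mathbb R^q$ is
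$$P_t=\frac{1-t}3\,\delta_0+\frac{1+t}3\,\delta_{e_1}+\frac13P_*,$$
where $P_*$ does not depend on $t$. Its embedding is $\mu_{P_0}+t\nu$, with $\nu=(\varphi(e_1)-\varphi(0))/3$. The kernel is characteristic, so $\nu\ne0$.

Consider real functions $u(z,b)$ and $u_\phi(z,b)$ that are smooth in $z$ with bounded gradients, and put $\bar u=\mathbb E_bu$. Suppose that $\bar u(0)=0$ and that, for a constant $A$ depending only on $s$,
$$\begin{gathered}|u|,|u_\phi|\le A,\qquad \mathbb E_b\|\nabla u_\phi\|^2\le A^2,\qquad \|\Delta_h^\ell\nabla\bar u\|\le A\|h\|^{s-1},\\ |u-u_\phi|\le A\varepsilon_s,\qquad\|\nabla(u-u_\phi)\|\le A\varepsilon_g.\end{gathered}\tag{10}$$
For $t\in[0,1]$ define the instance
$$f_{\rm true}=S(a+c_0u)\,e_1,\qquad f_\phi=S(a+c_0u_\phi)\,e_1,\qquad\mathcal G=P_{-t}.$$

It satisfies Assumptions 2–5 once the constant $c_0\le1/A$ is small enough. Indeed, $\mu(z)=\mu_{P_0}+c_0\bar u(z)\nu$, which gives Assumption 3. The output error and the two Jacobian moments follow from the boundedness of $S'$. The Jacobian error is at most
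$$c_0\|S'\|_\infty A\varepsilon_g+c_0^2\|S''\|_\infty A^2\varepsilon_s\le\varepsilon_g,$$
where we used $\varepsilon_s\le\varepsilon_g$. With $c_1=2c_0\|\nu\|^2$, the gradient to be estimated is
$$\nabla\mathcal L(0)=c_1t\,\nabla\bar u(0).\tag{11}$$

**Step 2: Hiding a direction.** In this step and the next, take $\mathcal G=P_{-1}$ and set
$$\theta=\min\{1,\varepsilon_s\sqrt{p/\Lambda'}\},\qquad r=\theta^{1/s},\qquad g=\min\{\varepsilon_g,\theta^\gamma\}.$$
Because $\varepsilon_g\le1$, the number $g$ equals the first term of $\mathcal E(\Lambda')$. It satisfies $g\le r^{s-1}$, $gr\le\theta\le1$ and $g\le g_0$.

For $v\in\{\pm p^{-1/2}\}^p$, let
$$\bar u(z)=g\,\langle v,z\rangle\big(1-S(\|z\|^2/r^2)\big).$$
This function is supported in the ball of radius $r$, and $|\bar u|\le1$ and $\nabla\bar u(0)=gv$. By the chain rule, its $j$th derivative has operator norm at most $C_jgr^{1-j}$, with $C_j$ independent of $p$. Since $0\le s-1\le\ell$,
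$$\|\Delta_h^\ell\nabla\bar u\|\le Cg\min\{1,(\|h\|/r)^\ell\}\le Cg(\|h\|/r)^{s-1}\le C\|h\|^{s-1}.$$

The sampler will drop the small values of $\bar u$ and carry the others on a small set of noise values. For $|y|\le1$ and $b\in[0,1)$, define
$$\Theta(y)=y\,S\Big(\frac{|y|}{4\varepsilon_s}-1\Big),\qquad\beta(y)=\tfrac12\sqrt{g^4+y^2},\qquad\Psi(y,b)=\frac{\Theta(y)}{\beta(y)}\,S'\Big(\frac b{\beta(y)}\Big).$$
The function $\Theta$ vanishes for $|y|\le4\varepsilon_s$, and it satisfies $|y-\Theta(y)|\le8\varepsilon_s$ and $|\Theta'|\le C$. Also $g^2/2\le\beta<1$, $|\beta'|\le\frac12$ and $|\Theta|\le2\beta$. It follows that
$$\int_0^1\Psi(y,b)\,db=\Theta(y),\qquad|\Psi|\le C,\qquad|\partial_y\Psi|\le\frac C\beta\,\mathbf 1\{b\le\beta\}.$$

For a shift $b_0\in[0,1)$, write $b'=(b+b_0)\bmod1$ and set
$$u_\phi(z,b)=\Psi(\bar u(z),b'),\qquad u=u_\phi+\bar u-\Theta(\bar u).$$
Then $\mathbb E_bu=\bar u$, as the notation requires. Moreover,
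$$|u-u_\phi|\le8\varepsilon_s,\qquad\|\nabla(u-u_\phi)\|\le Cg\le C\varepsilon_g,\qquad\mathbb E_b\|\nabla u_\phi\|^2\le Cg^2/\beta(\bar u)\le C.$$
So (10) holds for every pair $(v,b_0)$.

**Step 3: The direction stays hidden.** Draw $v$ and $b_0$ independently and uniformly. Consider a fixed call $(z,\eta)$. The function $u_\phi(\cdot,b)$ vanishes in a neighborhood of $z$ unless
$$|\bar u(z)|\ge4\varepsilon_s\quad\text{and}\quad b'\le\beta(\bar u(z)).\tag{12}$$
If (12) fails, the call returns the same value and derivatives as the reference sampler $S(a)e_1$.

Event (12) is impossible at $z=0$. For $z\ne0$ put $U=\sqrt p\,\langle v,z\rangle/\|z\|$. Then
$$|\bar u(z)|\le gr|U|/\sqrt p\le\varepsilon_s|U|/\sqrt{\Lambda'},$$
so (12) forces $|U|\ge4\sqrt{\Lambda'}$. If $\Lambda'=p$ this cannot happen, since $|U|\le\sqrt p$.

Otherwise $e^{\Lambda'}\ge n(g_0^2+\varepsilon_s)$. Hoeffding's inequality gives $\mathbb P(|U|\ge4\sqrt{\Lambda'})\le2e^{-8\Lambda'}$, and $\mathbb EU^2=1$. Averaging over $b_0$ and then applying Cauchy–Schwarz, the probability of (12) is at most
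$$\tfrac12\,\mathbb E\big[(g^2+\varepsilon_s|U|)\,\mathbf 1\{|U|\ge4\sqrt{\Lambda'}\}\big]\le(g_0^2+\varepsilon_s)\,e^{-4\Lambda'}\le\frac{e^{-3}}n.$$

Now run any estimator on the reference sampler, with the same target sample and internal randomness as in its actual run. Its calls and its output $\hat G_0$ are independent of $(v,b_0)$. With probability at least $1-e^{-3}$, none of these calls satisfies (12). On that event, induction over the calls shows that the actual run is identical.

By the symmetry of $v$, we have $\langle\hat G_0,v\rangle\le0$ with probability at least $\frac12$. By (11), the true gradient is $c_1gv$. The error is therefore at least $c_1g$ with probability at least $\frac12-e^{-3}$. Some fixed pair $(v,b_0)$ is at least as hard as this average, so $\mathcal R\ge cg$.

**Step 4: The sampling terms.** Both arguments here are standard.

For $n^{-1/2}$, split $[0,1)$ into $2n$ equal cells and give them independent uniform signs $\zeta_j$, with average $\bar\zeta$. Take $t=1$ and $u=u_\phi=\zeta_j\sin z_1$ for $b$ in cell $j$. Then (10) holds and $\nabla\mathcal L(0)=c_1\bar\zeta e_1$. Reveal to the estimator the sign of every cell that it queries. At least $n$ signs remain independent and uniform, so $\bar\zeta$ has conditional variance at least $1/(4n)$. Hence $\mathcal R\ge cn^{-1/2}$.

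For $m^{-1/2}$, take $u=u_\phi=\sin z_1$ and $t\in\{0,m^{-1/2}\}$. The two instances have the same sampler, and their gradients differ by $c_1m^{-1/2}$. Comparing the three mixture weights gives $\mathrm{KL}(P_{-t}\|P_0)\le2t^2/3$. By Pinsker's inequality, the laws of the two target samples are within total variation $1/\sqrt3$. Le Cam's two-point argument gives $\mathcal R\ge cm^{-1/2}$.

The largest of the three bounds is at least a third of their sum. $\blacksquare$

**Remark 2 (Backpropagation does not benefit from smoothness).** The verification of (10) in Step 2 used only $g\le\min\{\varepsilon_g,r^{s-1}\}$ and $gr\le1$. It therefore allows $r=1$ and $g=\varepsilon_g$. The resulting sampler is constant in $z$ near $0$, so backpropagation at $0$ returns zero. The true gradient has norm $c_1\varepsilon_g$, however small $\varepsilon_s$ is.

### A.4 Consequences for the minimax rate

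*Proof of Theorem 1.* The lower bound is Proposition 2. For the upper bound, return zero if $\min\{n,m\}=1$. Otherwise use backpropagation or Algorithm 1, according to whether (1) or Proposition 1 gives the smaller bound.

It remains to show that $\Lambda'\le C\Lambda$ in the three cases.

- In case (a), $2\gamma\le1$, so $g_0^2\ge\varepsilon_s^{2\gamma}\ge\varepsilon_s$. Hence $\Lambda'\le\Lambda+\log2\le2\Lambda$.
- In case (b), $g_0^2=(\varepsilon_s^2p)^\gamma\ge\varepsilon_s^\gamma\ge\varepsilon_s$, with the same conclusion.
- In case (c), use $e+ng_0^2+n\varepsilon_s\le(e+ng_0^2)(1+n)$ and $\log(1+n)\le C_\delta\log(e+ng_0^2)$.

The first inequality in case (c) always holds. It gives $\Lambda'\le\Lambda+\log(1+n)$, which bounds the gap stated in Section 3. $\blacksquare$

*Proof of Corollary 1.* Write $y=\varepsilon_s^2p$. The stated condition is that $y/\min\{p,\log n\}\to0$.

Suppose it holds. If $y\le n^{-1/2}$ then $y/\Lambda\le n^{-1/2}$. Otherwise $ng_0^2=ny^\gamma\ge\sqrt n$, so $\Lambda\ge\frac12\min\{p,\log n\}$. Thus $y/\Lambda\to0$, and the upper bound gives $\mathcal R\to0$.

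Conversely, $\mathcal R\to0$ forces $y/\Lambda'\to0$. Since $g_0^2\le1+y$, we have $\Lambda'\le\min\{p,\log(e+2n)+y\}$. Hence both $y/p$ and $y/\log n$ tend to zero. $\blacksquare$

### A.5 Gradient error from a training loss

Training controls a sampler on average over designs. Suppose the prior is the law of $X=M+\varsigma\xi_0$, where $\varsigma>0$ and $\xi_0\sim\mathcal N(0,I_p)$ is independent of $M$. This covers nondegenerate finite Gaussian mixtures and diffusion priors at a positive noise level. The estimator receives $(M,X)$; drawing $M$ from its posterior given $X$ is enough.

**Proposition 3 (Average error).** *Let Assumptions 1 and 2 hold, and let $s\ge2$ be an integer. Suppose that $\mu$ is $C^s$, that $\|D\mu\|\le H$, and that $\mathbb E\|D^j\mu(X)\|_{\rm HS}^2\le H^2$ for $1\le j\le s$, where HS is the Hilbert–Schmidt norm. If*
$$\mathbb E\|\mu_\phi(X)-\mu(X)\|^2\le\bar\varepsilon^2,\qquad0<\bar\varepsilon\le1,$$
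*then $\nabla\mathcal L(X)$ can be estimated from $n$ calls and $m$ target draws with $L^2$ error at most $C(\bar\varepsilon^{\,\gamma}+n^{-1/2}+m^{-1/2})$. Here $C$ also depends on $\varsigma$, and it depends on $p$ only through $H$ and $C_f$.*

*Proof.* As before, we may assume $N\ge1$.

**Step 1: The estimator.** Form $\hat w$ and $\Gamma$ at $x=X$. Put $t=\bar\varepsilon^{2/s}$ and average $N$ conditionally independent copies of
$$\sum_{j=1}^\ell\alpha_j\,\Gamma\Big(M+e^{-jt}(X-M)+\varsigma\sqrt{1-e^{-2jt}}\,\xi,\ \eta\Big).$$
Let $O_t$ be the Ornstein–Uhlenbeck semigroup of $\mathcal N(M,\varsigma^2I)$, and let $\mathcal A=I-(I-O_t)^\ell$. Given $(M,X,\hat w)$, the average has mean $2(\mathcal AD\mu_\phi)(X)^*\hat w$ and variance at most $C/N$.

As in (3), the use of $\hat w$ in place of $w$ costs $C(\bar\varepsilon+N^{-1/2}+m^{-1/2})$. Since $\|\hat w\|\le2\sqrt K$, it remains to bound $\mathcal AD\mu_\phi-D\mu$.

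**Step 2: The bias.** Condition on $M$. For a Hilbert-valued Sobolev function $\Phi$ with Hermite components $\Phi_i$ of degree $i$,
$$\mathbb E\|D^j\Phi\|_{\rm HS}^2=\varsigma^{-2j}\sum_ii(i-1)\cdots(i-j+1)\,\mathbb E\|\Phi_i\|^2.$$
For $i\ge1$, the derivative $D\Phi_i$ has Hermite degree $i-1$. So $\mathcal A$ multiplies it by $\chi_i=1-(1-e^{-t(i-1)})^\ell$. Since $t\le1$ and $2\ell\ge s-1$,
$$i\chi_i^2\le\ell^2ie^{-2t(i-1)}\le2\ell^2/t,\qquad i(1-\chi_i)^2\le i\min\{1,ti\}^{2\ell}\le t^{s-1}i^s.$$

Apply the first bound to $\Phi=\mu_\phi-\mu$ and the second to $\Phi=\mu$. The power $i^s$ is a fixed positive combination of the falling factorials of orders $1,\dots,s$. Averaging over $M$ therefore gives
$$\mathbb E\|\mathcal AD\mu_\phi(X)-D\mu(X)\|_{\rm HS}^2\le C\big(\bar\varepsilon^2/t+t^{s-1}\big)=2C\bar\varepsilon^{2\gamma}.\qquad\blacksquare$$

**Remark 3 (Training quantities).** Let $\mathcal P_\phi$ be the sampler's conditional law. Pinsker's inequality and the Lipschitz bound on $\varphi$ give
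$$\mathbb E\|\mu_\phi(X)-\mu(X)\|^2\le\min\Big\{2K\,\mathbb E\,\mathrm{KL}\big(\mathcal P(\cdot\mid X)\,\|\,\mathcal P_\phi(\cdot\mid X)\big),\ \ L_k^2\,\mathbb E\|f_\phi(X,\eta)-f_{\rm true}(X,\eta)\|^2\Big\}.$$
The first expectation is the population excess log-loss. The second is the population regression loss of distillation when the teacher defines the conditional. Under the hypotheses of Proposition 3, either one controls the gradient error with no condition on $\varepsilon_g$.
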